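\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\par\nobreak\medskip}
\begin{document}

\begin{center}
\textbf{\LARGE Asymptotic Admissibility of Priors\\[4pt] and the Dirichlet Principle}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract }
\textit{Hartigan's main theorem on asymptotic risk asserts that four properties of a
smooth prior $p$ on a bounded domain $D\subset R^d$ coincide: Bayes, Admissible, Unique
Risk and Brown. As stated, the theorem is false in every dimension $d\ge2$; we give a
counterexample on the unit ball with asymptotic covariance $V=I$. All the implications
that are true follow from one minimization in a Hilbert space and one integration by
parts. On any domain, Bayes is equivalent to Admissible, Unique Risk is equivalent to
Brown, and the first pair implies the second. Adding a zero order term to Brown's
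equation gives an exact test for admissibility. The original four-way equivalence is
proved when $D$ and $pV$ are bounded, and when $d=1$.}

\head{1 Introduction}

Let the parameter $x$ range over a connected open set $D\subset R^d$, and let $V(x)$ be
the asymptotic covariance matrix of its efficient estimators. In the second order theory
of Hartigan [Ha98], [Ha10], an estimator is represented by a vector field $b$ on $D$, its
\textit{decision function}. Its Kullback--Leibler risk, measured from that of the uniform
prior, is
\begin{equation}\label{risk}
R(b)=\dv(Vb)+\tfrac12\,b'Vb .
\end{equation}
A prior density $p$ has decision function $b^p=\nabla\log p$ and risk $R(p)=R(b^p)$.
Priors may be improper, and proportional priors are identified. Throughout we make
Hartigan's
\[
\text{Assumption }B:\quad p\in C^{2,\alpha}(D),\ p>0;\qquad
V\in C^{1,\alpha}(D),\ V\text{ symmetric positive definite}.
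\]
The H\"older conditions are local, so nothing is assumed at the boundary. Competing priors
$p^*$ and solutions of differential equations are also taken in $C^{2,\alpha}(D)$. We fix
$0<\alpha<1$; the endpoint $\alpha=1$ is discussed at the end of Section 3.

Write $A=pV$, $|Q|_A^2=Q'AQ$ and $Lh=\dv(A\nabla h)$. Expanding \eqref{risk} gives, for a
$C^1$ vector field $Q$,
\begin{equation}\label{Q}
p\,\{R(b^p+Q)-R(b^p)\}=\dv(AQ)+\tfrac12|Q|_A^2 .
\end{equation}
The prior $ph^2$, $h>0$, corresponds to $Q=2\nabla h/h$, and \eqref{Q} becomes
\begin{equation}\label{h}
p\,\{R(ph^2)-R(p)\}=2Lh/h .
\end{equation}
Theorem 3 of [Ha10] states that, under assumption $B$ with $D$ bounded, these four
conditions on $p$ are equivalent.

\quad\textit{Bayes:} $\int_D\{R(p^*)-R(p)\}\,p\le0$ only for $p^*=p$.

\quad\textit{Admissible:} $R(p^*)\le R(p)$ throughout $D$ only for $p^*=p$.

\quad\textit{Unique Risk:} $R(p^*)=R(p)$ throughout $D$ only for $p^*=p$.

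\quad\textit{Brown:} every positive solution of $Lh=0$ in $D$ is constant.

The integral is a Lebesgue integral, with the value $-\infty$ allowed.

This statement cannot be proved in full, because the last two conditions do not imply the
first two (Section 6). We prove all its other implications in Section 3, for bounded and
unbounded $D$, along with a corrected form of \textit{Brown}. We prove the entire statement
for bounded $pV$ in Section 4, and for $d=1$ in Section 5.

The connection between admissibility and elliptic equations is due to Stein [St56] and
Brown [Br71], and was carried into second order asymptotics by Levit [Le82]; see also
Komaki [Ko06] and Roshka [Ro26]. The argument in [Ha10] uses oblique derivative problems on
an exhaustion of $D$, Harnack's inequality, Schauder estimates and diagonalization. A
correct proof that \textit{Admissible} implies \textit{Bayes} can be assembled from potential
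theory, since by \eqref{h} admissibility is the property known there as parabolicity or
criticality. One first obtains cutoff functions of small energy, from Dirichlet problems on
an exhaustion and Green functions (Grigor'yan [Gr99, Theorem 5.1], Pinchover and Tintarev
[PT06]) or from Markovian resolvents [FOT11, Theorem 1.6.3]. One then integrates by parts,
as in the Stokes criterion of Glasner [Gl83] and Lyons and Sullivan [LS84]. The closest
treatments are those of Grigor'yan and Masamune [GM13] and Haeseler, Keller, Lenz, Masamune
and Schmidt [HKLMS17].

We keep the integration by parts and dispense with the rest. A single minimization settles
the question: a nonzero minimizer gives a prior that beats $p$, and if the minimizer is
zero, the minimizing sequence shows that $p$ is Bayes. There is no exhaustion, Harnack
inequality, Green function or semigroup, and no result of [Ha10] is used. The only fact
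needed about elliptic equations is the local regularity of weak solutions.

\head{2 Solutions of least energy}

Fix a smooth positive integrable function $\rho$ on $D$. One may take $\rho=1$ if $D$ is
bounded, and $\rho=e^{-|x|^2}$ in general. Put
\[
E(u)=\int_D|\nabla u|_A^2,\qquad \|u\|^2=E(u)+\int_D\rho u^2 .
\]
Since $A$ and $\rho$ are bounded below on compact sets, the functions
$u\in W^{1,2}_{loc}(D)$ with $\|u\|<\infty$ form a Hilbert space $H$. It contains the
constants. If $T:R\to R$ is piecewise linear with $T(0)=0$ and $|T'|\le1$, then by the chain
rule the replacement of $u$ by $T(u)$ increases neither term of $\|u\|^2$.

We use two textbook results.

\textit{Banach--Saks.} A bounded sequence in a Hilbert space has a subsequence whose
arithmetic means converge in norm.

\textit{Local regularity} [GT98, Theorems 8.8 and 9.19]. If $A\in C^{1,\alpha}(D)$ is positive
definite and $f$ is smooth, every weak solution $u\in W^{1,2}_{loc}(D)$ of $Lu=fu$ lies in
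$C^{2,\alpha}(D)$ and is a classical solution.

The lemma below is the Dirichlet principle. For $\lambda=0$ it is Royden's decomposition
[Ro52]; for $\lambda=1$ compare [HKLMS17, Theorem 2.3].

\textbf{Lemma:} Let $g\in H$ be locally Lipschitz with values in a compact interval $K$
containing $0$, and let $\lambda\in\{0,1\}$. There are locally Lipschitz functions
$u_n:D\to K$, each equal to $g$ outside some compact subset of $D$, that converge in $H$ to
a solution $u:D\to K$ of $Lu=\lambda\rho u$.

\textbf{Proof:}
Let $G\subset H$ be the affine space of locally Lipschitz functions that equal $g$ outside
some compact subset of $D$. Take a minimizing sequence in $G$ for the convex continuous
functional
\[
J(v)=E(v)+\lambda\int_D\rho v^2 .
\]
Truncation to $K$ preserves $G$ and does not increase $J$, so we may suppose that the
sequence takes values in $K$. It is then bounded in $H$, and the means $u_n$ of a
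subsequence converge to some $u\in H$. These means lie in $G$, take values in $K$, and by
convexity are still minimizing. Hence $u$ takes values in $K$ and $J(u)=\inf_GJ$. For
$\psi\in C_c^\infty(D)$ and real $t$,
\[
J(u+t\psi)=\lim_n J(u_n+t\psi)\ge J(u).
\]
Differentiating at $t=0$ gives $\int_D\{(\nabla\psi)'A\nabla u+\lambda\rho u\psi\}=0$, and
local regularity completes the proof. \qed

\head{3 Bayes and admissible priors}

We add two conditions to Hartigan's list.

\quad\textit{Damped Brown:} the only bounded nonnegative solution of $Lu=\rho u$ is $u=0$.

\quad\textit{Blyth:} there are Lipschitz $\phi_n:D\to[0,1]$, compactly supported in $D$, with
$\|1-\phi_n\|\to0$.

The first is Khasminskii's non-explosion test [Kh60] for the diffusion generated by
$\rho^{-1}L$. The second is named for Blyth's method [Bl51] of approximating by proper
priors, here the priors $p\phi_n^2$ of Brown and Hwang [BH82].

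\textbf{Theorem 1:} Under assumption $B$, on any domain $D$, the conditions \textit{Bayes},
\textit{Admissible}, \textit{Damped Brown} and \textit{Blyth} are equivalent. They imply
\textit{Unique Risk}, which is equivalent to \textit{Brown}.

\textbf{Proof:}
The definitions show that \textit{Bayes} implies \textit{Admissible} and that \textit{Admissible}
implies \textit{Unique Risk}. By \eqref{h}, \textit{Unique Risk} is the same as \textit{Brown}.
Three implications remain.

\textit{Admissible} implies \textit{Damped Brown}. Let $u\ge0$ be a bounded solution of
$Lu=\rho u$, and put $h=1+\sup u-u$. Then $h>0$ and $Lh=-\rho u\le0$, so $R(ph^2)\le R(p)$ by
\eqref{h}. Admissibility makes $h$ constant, and therefore $\rho u=-Lh=0$.

\textit{Damped Brown} implies \textit{Blyth}. Apply the lemma with $g=1$, $K=[0,1]$ and
$\lambda=1$. The limit $u$ must be $0$, so we may take $\phi_n=1-u_n$.

\textit{Blyth} implies \textit{Bayes}. Let $Q$ be a $C^1$ vector field, let $F$ denote the
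function in \eqref{Q}, and suppose that $\int_DF\le0$. In terms of positive and negative
parts, this says that $\int_DF^+$ is finite and at most $\int_DF^-$. Integrating by parts, and
using $|\frac12\phi_nQ-2\nabla\phi_n|_A^2\ge0$,
\[
\int_DF\phi_n^2=\int_D\{\tfrac12|Q|_A^2\phi_n^2-2\phi_n\,Q'A\nabla\phi_n\}
\ \ge\ \tfrac14\int_D|Q|_A^2\phi_n^2-4E(\phi_n).
\]
As $\phi_n^2\le1$, it follows that
\[
\int_D\{F^-+\tfrac14|Q|_A^2\}\,\phi_n^2\ \le\ \int_DF^++4E(\phi_n).
\]
Now $E(\phi_n)\to0$, and along a subsequence $\phi_n\to1$ almost everywhere. By Fatou's
lemma,
\[
\int_DF^-+\tfrac14\int_D|Q|_A^2\ \le\ \int_DF^+<\infty .
\]
Since $\int_DF^+\le\int_DF^-$, this forces $Q=0$. With $Q=\nabla\log(p^*/p)$ we conclude that
$p^*/p$ is constant. \qed

The last step did not require $Q$ to be a gradient. Thus an admissible prior is Bayes
against all $C^1$ decision functions, and no risk matching prior is needed to see this.

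Data $p,V$ with exponent $\alpha=1$ satisfy assumption $B$ with any smaller exponent, and
our theorems apply with competitors of that exponent. The equivalence of \textit{Bayes} and
\textit{Admissible} persists even if competitors are confined to $C^{2,1}(D)$. Indeed, a
nonzero $u$ in the first of the three steps is positive by the strong maximum principle.
The inequalities $h>0$ and $Lh<0$ are then strict, so they also hold for a sufficiently close
smooth approximation to $h$ in the fine (Whitney) $C^2$ topology.

\head{4 When does Brown's equation decide admissibility?}

Boundedness of $D$ becomes useful when $pV$ is bounded as well, for then the coordinate
functions lie in $H$. Under \textit{Brown} they can be made nearly constant without being
changed near the boundary. The boundary then behaves like a single point, and for $d\ge2$ a
point can be cut out with little energy. This idea is adapted from the work on graphs of
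Benjamini and Schramm [BS96] and Lenz, Puchert and Schmidt [LPS23]. The boundary need not be
smooth, and $pV$ may degenerate there in any way.

\textbf{Theorem 2:} Under assumption $B$, let $d\ge2$ and let $D$ and $pV$ be bounded. Then
\textit{Bayes}, \textit{Admissible}, \textit{Unique Risk} and \textit{Brown} are equivalent.

\textbf{Proof:}
By Theorem 1 it is enough to deduce \textit{Blyth} from \textit{Brown}. Apply the lemma with
$\lambda=0$ and $g=x_i$, obtaining a sequence $u_{i,n}$. Its limit is a bounded solution of
$Lu=0$. This becomes positive when a constant is added, so by \textit{Brown} it is a constant
$c_i$. Put $c=(c_1,\dots,c_d)$ and $z_n=\sum_i|u_{i,n}-c_i|$. Then
\begin{equation}\label{z}
\|z_n\|\to0,\qquad z_n(x)\ge|x-c|\ \text{ outside a compact set }C_n\subset D .
\end{equation}
Let $\eta_k(x)=\min\{1,\ k^{-1}\log^+(1/|x-c|)\}$, a Lipschitz function equal to $1$ for
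$|x-c|\le e^{-k}$. Since $A$ is bounded and $d\ge2$, there is a constant $M$ with
\[
E(\eta_k)\le\frac M{k^2}\int_{e^{-k}}^1r^{d-3}\,dr\le\frac Mk .
\]
Also $\int_D\rho\eta_k^2\to0$ by dominated convergence, so $\|\eta_k\|\to0$. Define
\[
\phi=(1-\eta_k-e^kz_n)^+ .
\]
At a point outside $C_n$, either $\eta_k=1$ or, by \eqref{z}, $e^kz_n\ge1$. So $\phi$ is a
Lipschitz function with values in $[0,1]$ and support in $C_n$. Finally
\[
\|1-\phi\|=\|\min(1,\eta_k+e^kz_n)\|\le\|\eta_k\|+e^k\|z_n\|,
\]
which is as small as we please if first $k$ and then $n$ is taken large. \qed

\head{5 A single parameter}

On an interval no boundedness is needed. The resulting integral test is classical; see Ghosh
and Sinha [GS81] and Pinsky [Pi95, Section 5.1].

\textbf{Theorem 3:} Under assumption $B$ with $d=1$, each of \textit{Bayes},
\textit{Admissible}, \textit{Unique Risk} and \textit{Brown} holds if and only if
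$\int(pV)^{-1}$ diverges at both ends of $D$.

\textbf{Proof:}
Fix $x_0\in D$. The increasing function $t(x)=\int_{x_0}^xA^{-1}$ solves $Lt=0$. If it is
bounded below or above, then $M+t$ or $M-t$ is positive for large $M$. So \textit{Brown} fails,
and by Theorem 1 all four conditions fail. Otherwise $t$ maps $D$ onto $R$. Then
$\phi_n=(1-|t|/n)^+$ has compact support, increases to $1$, and has $E(\phi_n)=2/n$. So
\textit{Blyth} holds, and by Theorem 1 all four conditions hold. \qed

\head{6 An inadmissible prior with unique risk}

Neither boundedness hypothesis can be omitted from Theorem 2. For $D=R^d$, $d\ge3$ and $V=I$,
the uniform prior satisfies \textit{Brown} by Liouville's theorem, yet the superharmonic
function $h=(1+|x|^2)^{1-d/2}$ improves on it in \eqref{h}. This is Stein's phenomenon. The
same thing happens on a ball if the prior oscillates strongly enough near the boundary.
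Condition \eqref{div} below is a weighted analogue of the integral test of March [Ma86] for
rotationally symmetric manifolds.

\textbf{Theorem 4:} Let $D$ be the unit ball in $R^d$, $d\ge2$, and let $V=I$. There is a
positive $C^\infty$ prior that satisfies \textit{Brown} and \textit{Unique Risk} but is neither
\textit{Admissible} nor \textit{Bayes}.

\textbf{Proof:}
For $n\ge1$ divide $[1-2^{-n},1-2^{-n-1}]$ into a left half $I_n$ and a right half $J_n$, each
of length $2^{-n-2}$. Choose a smooth $\beta_n\ge0$ supported in the interior of $I_n$, with
integral $2^{n+2}$. Let
\[
p=1+\sum_n\beta_n(r),\qquad r=|x| .
\]
This is smooth in $D$ and equals $1$ near the origin. For each $r_0\in(0,1)$,
\begin{equation}\label{div}
\int_{r_0}^1\frac1{p(r)}\int_{r_0}^rp(t)\,dt\,dr=\infty,
\end{equation}
because $p=1$ on $J_n$, so that $J_n$ contributes at least $1$ whenever $I_n\subset[r_0,1)$.

\textit{Admissible} fails. The function $h(x)=1+\int_{|x|}^1t\,p(t)^{-1}dt$ is finite, smooth and
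positive, and $p\nabla h=-x$. Hence $Lh=-d$, and by \eqref{h} the prior $ph^2$ has strictly
smaller risk than $p$ everywhere.

\textit{Brown} holds. Let $h$ now be any positive solution of $Lh=0$. For a real spherical
harmonic $Y$ of degree $m$ on the unit sphere $S$, put $a(r)=\int_Sh(rs)Y(s)\,ds$ and
$w(r)=r^{d-1}p(r)$. Writing $Lh=0$ in polar coordinates and integrating against $Y$ gives, with
primes now denoting derivatives in $r$,
\[
(wa')'=m(m+d-2)\,r^{-2}wa,\qquad 0<r<1 .
\]
As $r\to0$, both $a$ and $a'$ stay bounded and $w\to0$. For $m=0$ it follows that $wa'=0$, so
$\int_Sh(rs)\,ds$ does not depend on $r$. Since $h>0$, the coefficient $a$ of every $Y$ is
therefore bounded on $(0,1)$.

For $m\ge1$ the function $y=a^2$ satisfies
\[
(wy')'=2w(a')^2+2m(m+d-2)\,r^{-2}wy\ \ge\ 2wy,
\]
and $wy'\to0$ as $r\to0$. Thus $y'\ge0$, and for $0<r_0<r<1$,
\[
p(r)y'(r)\ \ge\ w(r)y'(r)\ \ge\ 2y(r_0)\,r_0^{d-1}\int_{r_0}^rp(t)\,dt .
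\]
Divide by $p(r)$ and integrate. As $y$ is bounded, \eqref{div} forces $y(r_0)=0$. So all
coefficients of degree $m\ge1$ vanish and $h$ is radial. Its spherical mean is constant, and
hence $h$ is constant.

The assertions about \textit{Bayes} and \textit{Unique Risk} follow from Theorem 1. \qed

The step of [Ha10] that breaks down is the oblique derivative problem, equation (23) there.
In our notation it asks for $Lu=0$ in a subdomain $D_n$, with $u=\gamma\,\tau\cdot A\nabla u$ on
$\partial D_n$, where $\tau$ is the outward normal and $\gamma$ is a negative constant. Green's
formula gives $\int_{D_n}|\nabla u|_A^2=\gamma^{-1}\int_{\partial D_n}u^2$. So $u=0$, and the
problem yields no prior, whether or not $pV$ is bounded.

\end{document}
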